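# The complexity of minimizing self-concordant barriers on smooth manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the number of steps needed to minimize a self-concordant barrier with parameter $\nu$ on a smooth manifold. In Euclidean space, $O(\sqrt\nu\ln(\nu/\delta))$ Newton steps bring a point of depth $\delta$ close to the analytic center. For a general symmetric affine connection, the damped Newton algorithm takes $O(\nu\ln(1/\delta))$ steps. It is shown that this larger bound is optimal. For all large $\nu$ and all $\delta\le1/4$, there is a complete, non-Riemannian connection in dimension $O(\nu\ln(1/\delta))$ for which every randomized algorithm with a local oracle needs $\Omega(\nu\ln(1/\delta))$ queries. Hence the square root in the theory of interior-point methods does not follow from self-concordance alone. It is then shown that a Riemannian metric restores it. If the domain is bounded and its points are joined within it by minimizing geodesics, a regularized Newton algorithm takes $O(\sqrt\nu\ln(\nu/\bar\delta))$ steps, where $\bar\delta$ is the initial distance to the boundary divided by the diameter. No curvature bound is required, and self-concordance is only needed along geodesics. For large $\nu$ and $\bar\delta\le1/\nu$, this bound is optimal, already on a Hadamard surface.

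**Keywords** Self-concordant barriers · Damped Newton method · Oracle complexity · Affine connections · Geodesics

## 1 Introduction

Interior-point methods owe their efficiency to a square root. Given a barrier with parameter $\nu$, the damped Newton method reaches a neighborhood of the analytic center in $O(\nu\ln(1/\delta))$ steps. Here the depth $\delta$ is one minus the Minkowski function of the initial point with respect to the center. Nesterov and Nemirovskii [1, Sect. 3.2] reduced this to $O(\sqrt\nu\ln(\nu/\delta))$ by following an auxiliary path. Dvurechensky and Nesterov [2] obtained a similar gain for general self-concordant functions. Both constructions subtract a linear function from the cost, and on a curved manifold there is usually no linear function to subtract.

Jiang, Moore and Ji [3] defined self-concordant functions on a manifold with an arbitrary symmetric affine connection. They proposed a damped Newton algorithm whose number of steps is linear in the initial gap of the cost. Hirai [4] and Hirai, Nieuwboer and Walter [5] observed that the third covariant differential is not symmetric. They introduced a stronger definition on Riemannian manifolds and used it to follow the central path in $O(\sqrt\nu\ln(1/\epsilon))$ steps, up to the usual scaling inside the logarithm. That method has to start near the analytic center. In [4] such a point is supplied by the damped Newton algorithm, and [5] asks whether the initialization can always be done efficiently.

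Curvature is known to make optimization harder. It forces barrier parameters to be large [6], and it gives lower bounds for first-order methods [7–9]. These results do not decide whether a given barrier can be minimized faster than by the algorithm of [3].

This paper shows that, in the generality of [3], it cannot. For large $\nu$ and $\delta\le1/4$, we construct a complete connection for which every algorithm needs $\Omega(\nu\ln(1/\delta))$ queries. The algorithm may be randomized, may know the connection, and may receive derivatives of all orders. The barriers satisfy the stronger definition of [5]. The bound also holds for minimizing a known convex objective over the domain. The connection is not Riemannian, and the dimension is $O(\nu\ln(1/\delta))$.

The Riemannian case is different. We show that a Levenberg–Marquardt step [10], normalized in the Hessian norm, recovers the square root under the original definition of [3]. The triangle inequality takes the place of linear functions. The logarithm now contains the ratio of the diameter to the initial distance from the boundary. When this ratio is at least $\nu$, we give a matching lower bound on a Hadamard surface. The idea of hiding information among diverging geodesics, used in both lower bounds, goes back to [7,8].

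The rest of the paper is arranged as follows. Section 2 fixes the assumptions, and Sect. 3 collects the properties of barriers that are needed. Local oracles are introduced in Sect. 4. The optimality of the damped Newton algorithm is proved in Sect. 5. Section 6 treats Riemannian manifolds, and Sect. 7 gives an example.

## 2 Assumptions and notations

The following notations are used.

| | |
|---|---|
| $M,\ \nabla$ | a smooth manifold and a symmetric (torsion-free) affine connection |
| $\nabla^jf$ | the $j$th covariant differential of $f$ |
| $\Vert X\Vert_p$ | the Hessian norm $\nabla^2f(X,X)^{1/2}$ of $X\in T_pM$ |
| $\lambda_f(p)$ | the maximum of $df(X)$ over $\Vert X\Vert_p\le1$ |
| $\vert S\vert_G$ | the maximum of $\vert S(X_1,\dots,X_j)\vert$ over unit vectors of a metric $G$ |
| $\omega(s),\ \omega_*(s)$ | $s-\ln(1+s)$ and $-s-\ln(1-s)$ |

Products of 1-forms are symmetric products, and symmetric 2-tensors are compared as quadratic forms. A dot denotes differentiation along a geodesic. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

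**Assumption 1**

(1) The connection is geodesically complete.

(2) The set $D\subset M$ is open, and any two of its points are joined by a geodesic lying in $D$.

(3) The function $f:D\to\mathbb R$ is of class $C^3$, has positive definite Hessian, tends to $+\infty$ at the boundary of $D$, and has a minimal point $p^\star$. It is extended by $+\infty$ outside $D$.

In [3], geodesics are assumed to be unique on all of $M$. The upper bounds below do not need this. In Sect. 5, uniqueness is proved within each domain, but it is not claimed on all of $M$.

## 3 Self-concordant functions and barriers

**Definition 1** The function $f$ is *self-concordant* [3] if
$$|\nabla^3f(X,X,X)|\le2\|X\|_p^3\qquad\text{for all }p\in D,\ X\in T_pM.$$
It is *fully self-concordant* [5] if $|\nabla^3f|_{\nabla^2f}\le2$. A self-concordant function is a *$\nu$-barrier* if $df^2\le\nu\nabla^2f$.

**Definition 2** A point $p\in D$ has *depth* at least $\delta$ if there is a geodesic $\gamma:[0,1)\to D$ with $\gamma(0)=p^\star$ and $\gamma(s)=p$ for some $s\le1-\delta$.

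The next property concerns the restriction of $f$ to a single geodesic. It is therefore the one-dimensional case of [11, Theorems 4.1.5, 4.1.7, 4.1.8, 4.2.4]; see also [3, Sect. 3]. The polarization statement [3, Property 1], which fails on curved manifolds [5], is not used in this paper.

**Property 1** *Let $f$ be self-concordant, $p\in D$ and $X\in T_pM$. If $\|X\|_p<1$, then the geodesic $\exp_p(sX)$, $0\le s\le1$, lies in $D$, and*
$$f(\exp_pX)\le f(p)+df(X)+\omega_*(\|X\|_p).\tag{1}$$
*Whenever this geodesic lies in $D$,*
$$f(\exp_pX)\ge f(p)+df(X)+\omega(\|X\|_p).\tag{2}$$
*If $f$ is a $\nu$-barrier, then $e^{-f/\nu}$ is concave along geodesics in $D$.*

By (2), $\lambda_f(p)\le1/4$ implies $f(p)-f(p^\star)\le\omega_*(1/4)<0.04$. We take $\lambda_f\le1/4$ as the stopping rule. By (1), the damped Newton step of [3] decreases $f$ by at least $\omega(\lambda_f)$, which exceeds $1/38$ until the algorithm stops. Concavity of $e^{-f/\nu}$ gives $f(p)-f(p^\star)\le\nu\ln(1/\delta)$ at depth $\delta$. Hence the following holds.

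**Property 2** *For a $\nu$-barrier and an initial point of depth at least $\delta$, the damped Newton algorithm stops within $38\nu\ln(1/\delta)$ steps.*

Self-concordance of our examples will be checked with the following lemma.

**Lemma 1** *Let $G$ be a Riemannian metric on $D$, not necessarily related to $\nabla$.*

(1) *Suppose that $q>0$, $|\nabla^jq|_G\lesssim q$ and $|\psi^{(j)}(s)|\lesssim s^{-j}$ for $j=1,2,3$. Then $|\nabla^j\psi(q/\ell)|_G\lesssim1$ for $j=1,2,3$, uniformly in $\ell>0$.*

(2) *If $\nabla^2f\ge cG$ and $|\nabla^3f|_G\le C$, then $C_1f$ is fully self-concordant for an absolute constant $C_1$.*

*Proof* The first claim is the chain rule. For the second, multiplication of $f$ by $C_1$ divides $|\nabla^3f|_{\nabla^2f}$ by $\sqrt{C_1}$. □

This multiplication changes the barrier parameter by the factor $C_1$. It does not affect minimal points, depths or relative gaps.

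## 4 Local oracles

We use the most informative local oracle in the sense of Nemirovsky and Yudin [12]. An algorithm knows the manifold, the connection, the initial point $p_0$ and a finite family of functions $f_v$. Only the index $v$ is unknown. The algorithm may query any point of $M$, and it receives the germ of the extended-valued function $f_v$ there. Computation is free.

The algorithm *halves the gap* if it outputs $p\in D_v=\operatorname{dom}f_v$ with
$$f_v(p)-\min f_v\le\tfrac12\big(f_v(p_0)-\min f_v\big).$$
In our examples the initial gap is large, so any point that meets the stopping rule halves it. A randomized algorithm must succeed with probability at least $1/2$ for every $v$. Its cost is the largest number of queries in any run.

**Lemma 2** *Let $v$ range over $\{-1,1\}^K$. Suppose that the functions $f_v$ have at most $Q$ different germs at each point, and that each point is a correct output for at most two indices. Then at least $(K-2)/\log_2Q$ queries are needed.*

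*Proof* A deterministic algorithm with $n$ queries has at most $Q^n$ possible outputs. It is therefore correct for at most $2Q^n$ indices. Averaging over the random choices gives $2Q^n\ge2^{K-1}$. □

The index is encoded in a narrowing tube. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given $\theta\in(0,1)$, take $J\ge3$ with $\theta e^{J/2}>2$, and put $t_j=jJ$. For $b\in[1/2,2]$ define
$$c_v(t)=\theta\sum_{j=1}^Kv_je^{-bt_j}\zeta(t-t_j),\qquad Z_v(t,z)=e^{bt}\big(z-c_v(t)\big).\tag{3}$$
Note that $c_v=0$ for $t\le t_1$, and $|e^{bt}c_v^{(i)}(t)|\lesssim\theta$ for $i=1,2,3$.

**Lemma 3** *Fix $(t,z)$ and consider the indices $v$ with $|Z_v(t,z)|\le1$. They give at most two germs of $Z_v$ at $(t,z)$. If $t\ge t_K$, there are at most two such indices.*

*Proof* Let $j$ be the number of the points $t_1,\dots,t_K$ that are at most $t$. The germ of $Z_v$ depends only on $v_1,\dots,v_j$. If $v$ and $v'$ first differ at a position $i<j$, then $t\ge t_i+J$, and
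$$|c_v(t)-c_{v'}(t)|\ge2\theta e^{-bt_i}\Big(1-\sum_{l\ge1}e^{-lJ/2}\Big)\ge\theta e^{-bt_i}>2e^{-bt}.$$
So $|Z_v|$ and $|Z_{v'}|$ cannot both be at most one. Thus $(t,z)$ determines $v_1,\dots,v_{j-1}$. □

## 5 Optimality of the damped Newton algorithm

**Theorem 1** *There is an absolute constant $\nu_0$ with the following property. For $\nu\ge\nu_0$ and $0<\delta\le1/4$, there exist a complete symmetric affine connection on $\mathbb R^n$ with $n\le C\nu\ln(1/\delta)$, a point $p_0$, and a finite family of fully self-concordant $\nu$-barriers $f_v$ on bounded domains $D_v$, such that:*

(1) *Any two points of $D_v$ are joined by exactly one geodesic lying in $D_v$, and $p_0$ has depth at least $\delta$ in $D_v$.*

(2) *Every randomized algorithm that halves the gap of $f_v$ makes at least $c\nu\ln(1/\delta)$ queries.*

(3) *There is a smooth function $f_0$, independent of $v$ and convex on every $D_v$, for which halving the gap $f_0(p_0)-\inf_{D_v}f_0$ also takes at least $c\nu\ln(1/\delta)$ queries.*

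The idea is as follows. Each domain contains a corridor with $K$ forks, along which the barrier falls by only $O(1)$ per fork. It also contains a long side arm, in which geodesics lose little speed. The geodesic from $p_0$ to the center runs through this arm, and this is why $p_0$ is deep. However, the arm points in one of $2^K$ nearly orthogonal directions, so an algorithm cannot find it quickly.

We first build one domain in convenient coordinates. The $2^K$ copies are then placed in a single manifold.

Fix smooth even functions $w,k,a,\chi,B,B_0$ of a real variable $x$, and write $\beta=w'/w$ and $\kappa=k-w''/w$. They are chosen as follows.

- $1/2\le w\le1$. Also $w=\sqrt{1-x^2}$ for $|x|\le1/20$, $w''<0$ for $|x|\le6$, and $w$ is constant for $|x|\ge7$.
- $k\ge0$, $k=0$ for $|x|\le5$, and $\kappa>0$ everywhere.
- $0<a\le1$, and $a=1$ for $|x|\le6$.
- $0\le\chi\le1$, $\chi=1$ for $|x|\le5$, and $\chi=0$ for $|x|\ge6$.
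- $B=-\ln(1-x^2)$ for $|x|\le1/20$, and $B''>2\beta^2$ everywhere.
- $k=a=B''=x^{-2}$ for $|x|\ge8$.
- $B_0$ is convex, $B_0=0$ for $|x|\le5$, and $B_0'=B'$ for $|x|\ge6$.

A suitable $w$ exists because its slope can be kept below $0.06$ in absolute value on $[0,7]$. The other functions are then easily chosen. Put $m=(1+x^2)^{-1/2}$. Then $\kappa$, $a$ and $B''-2\beta^2$ are all $\asymp m^2$, with derivatives $O(m^3)$. The functions $B$ and $B_0$ are nonnegative and have bounded derivatives.

Fix also a smooth $\psi:(0,\infty)\to[0,\infty)$ with $0\le\psi''(s)\le s^{-2}$, such that $\psi''(s)=s^{-2}$ for $s\le1/4$ and $\psi(s)=0$ for $s\ge1/2$. It satisfies the hypothesis of Lemma 1, and
$$0\le-\psi'(s)\le1/s\quad\text{for all }s,\qquad-\psi'(s)\ge1/(2s)\quad\text{for }s\le1/8.$$

Use (3) with $b=2$, and put $h_v=e^{2t}(c_v''+3c_v')$. Fix $\theta$ so small that $|h_v|\le1$. Then $|h_v'|\lesssim1$. Let
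$$A=\int_{\mathbb R}a\ge12,\qquad\varepsilon=\frac1{100A},\qquad\ell=\frac{4t_K}{\varepsilon},$$
$$T(x)=2\varepsilon\ell+\int_0^x\frac{ds}{100A+3\int_{-\infty}^sa}.$$
Thus $0.97\varepsilon\le T'\le\varepsilon$ and $T''=-3aT'^2$. Also $\varepsilon\ell<T<3\varepsilon\ell$ for $|x|<\ell$.

On the space with coordinates $(x,Y,t,Z)\in\mathbb R\times\mathbb R^{N-1}\times\mathbb R\times\mathbb R$, let $\nabla^v$ be the symmetric connection with geodesic equations
$$\ddot x=0,\qquad\ddot Y=-2\beta\dot x\dot Y+\kappa\dot x^2Y,\qquad\ddot t=-a\dot t^2,\qquad\ddot Z=\big(2aZ-\chi h_v(t)\big)\dot t^2.\tag{4}$$
Here $\beta,\kappa,a,\chi$ are evaluated at $x$. Let $D$ be the set where the following six functions are positive:
$$q_1=1-|Y|^2,\qquad q_2=1-Z^2,\qquad q_3=t+\ell,$$
$$q_4=T(x)-t,\qquad q_5=\ell-x,\qquad q_6=\ell+x.$$
For an absolute constant $\Lambda\ge6$, to be fixed in Lemma 6, define
$$f=-\Lambda t+B(x)-\ln q_1-\ln q_2+\psi\Big(\frac{q_4}{\varepsilon\ell}\Big)+\sum_{i=3,5,6}\psi\Big(\frac{q_i}{\ell}\Big),\tag{5}$$
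$$f_0=-\Lambda t+B_0(x).$$
Let $p_0$ be the origin. Then $f(p_0)=f_0(p_0)=0$, and both functions are at least $-\Lambda t$.

In the next three lemmas, $\nabla$ stands for $\nabla^v$. From (4) we obtain $\nabla^2q_5=\nabla^2q_6=0$ and
$$\begin{aligned}-\nabla^2q_1&=2|dY|^2+2\kappa|Y|^2dx^2+2\beta\,dx\,dq_1,\\-\nabla^2q_2&=2\,dZ^2+2Z(2aZ-\chi h_v)\,dt^2,\\-\nabla^2q_3&=a\,dt^2,\\-\nabla^2q_4&=3aT'^2dx^2-a\,dt^2.\end{aligned}\tag{6}$$

**Lemma 4** *Any two points of $D$ are joined by a unique solution of (4) on $[0,1]$, and this solution lies in $D$.*

*Proof* The coordinate $x$ is affine in the parameter $\tau$. The vector $wY$ satisfies $(wY)\ddot{}=k\dot x^2\,wY$. This is a linear equation with a nonnegative coefficient, so its boundary value problem has a unique solution.

The derivative $\dot t$ either vanishes identically or never vanishes. Reversing the direction if necessary, we may assume in the second case that $t$ increases. Then
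$$\frac1{\dot t(\tau)}=P+\int_0^\tau a(x(s))\,ds\tag{7}$$
for some $P>0$. Since $a\le1$, the increment $t(1)-t(0)$ decreases strictly from $\infty$ to $0$ as $P$ increases. So $t$ is uniquely determined. The equation for $Z$ is then linear with a nonnegative coefficient, and it too has a unique solution.

The functions $q_3,q_5,q_6$ are monotone along the solution. Suppose that $q_i$, with $i\in\{1,2,4\}$, has a nonpositive interior minimum. There $\dot q_i=0$, and (6) gives $\ddot q_i<0$, unless $\dot x=0$ for $i=1,4$, or $\dot t=0$ for $i=2$. In these exceptional cases, $Y$ is affine, $q_4$ is monotone, or $Z$ is affine, respectively. Each case contradicts the positivity of $q_i$ at the end points. □

Define
$$\gamma_1=m^2dx^2+|dY|^2,\qquad\gamma_2=m^2dt^2+dZ^2,\qquad\gamma_3=m^2dt^2,$$
$$\gamma_4=m^2(dx^2+dt^2),\qquad\gamma_5=\gamma_6=0,$$
and
$$G=\gamma_4+\sum_{i=1}^6G_i,\qquad G_i=\frac{dq_i^2}{q_i^2}+\frac{\gamma_i}{q_i}.$$

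**Lemma 5** *On $D$, with constants independent of $N$, $K$ and $v$,*
$$\nabla^2f\ge cG,\qquad|\nabla^2f|_G+|\nabla^3f|_G+|d(f-f_0)|_G+|\nabla^2f_0|_G\le C.$$

*Proof* Since $q_1,q_2\le1$, the forms $m\,dx$, $m\,dt$, $dY$ and $dZ$ have $G$-norm at most one. We claim that $|\nabla^jq_i|_G\lesssim q_i$ for $j=1,2,3$.

For $j=1$ this holds by the definition of $G$. For $j=2,3$, first set aside the term $2\beta\,dx\,dq_1$ in (6). All other terms of $\nabla^2q_i$ are bounded by $C\gamma_i\le Cq_iG$. Differentiate them using (4). Each resulting term has a bounded coefficient, two factors controlled by $\gamma_i^{1/2}$, and a third factor controlled by $G^{1/2}$. Here we use that $m\asymp1$ on the supports of $\beta$ and $\chi$. The term set aside and its differential contain a factor $dq_1$ or $\nabla^2q_1$, so they are also $O(q_1)$. This proves the claim.

By Lemma 1, the first three differentials of the last six terms of (5) are bounded in $G$. The second and third differentials of $-\Lambda t+B$ are bounded in $\gamma_4$, as is $\nabla^2f_0$. Finally, $B'-B_0'$ has compact support. This gives all the upper bounds.

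For the lower bound, we treat the terms of (5) in turn. First,
$$\nabla^2(B-\ln q_1)\ge(B''-2\beta^2)\,dx^2+\frac{dq_1^2}{2q_1^2}+\frac{2|dY|^2+2\kappa|Y|^2dx^2}{q_1}\ge cG_1,$$
because $1+|Y|^2/q_1=1/q_1$.

Next, $|\chi h_v|\le a$ and $2|Z|(2|Z|-1)\ge\frac12-q_2$. Hence
$$\nabla^2(-\ln q_2)\ge\frac{dq_2^2}{q_2^2}+\frac{2\,dZ^2+\frac12a\,dt^2}{q_2}-a\,dt^2\ge cG_2-a\,dt^2.$$

For $i=3,5,6$, the Hessian of $\psi(q_i/\ell)$ is nonnegative. It is at least $cG_i$ where $q_i\le\ell/8$. Elsewhere $G_i\lesssim\gamma_4$, because $m\ge1/(2\ell)$ on $D$.

For $i=4$, the identity $dt=T'dx-dq_4$ gives
$$-\nabla^2q_4\ge aT'^2dx^2-2a\,dq_4^2.$$
Where $q_4\le1/4$, the Hessian of $\psi(q_4/(\varepsilon\ell))$ is therefore at least
$$\frac{dq_4^2}{2q_4^2}+\frac{aT'^2dx^2}{2q_4}\ge cG_4.$$
Where $q_4\ge1/4$, use $-\nabla^2q_4\ge-a\,dt^2$ instead. The Hessian is then at least
$$(\varepsilon\ell)^{-2}\psi''\,dq_4^2-4a\,dt^2.$$
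The first term equals $dq_4^2/q_4^2$ if $q_4\le\varepsilon\ell/4$, and otherwise $dq_4^2/q_4^2\lesssim\gamma_4$. Also $\gamma_4/q_4\le4\gamma_4$ in this region.

The negative terms above add up to at most $5a\,dt^2$. Since $\nabla^2(-\Lambda t)=\Lambda a\,dt^2$ and $\Lambda\ge6$, the sum of all the estimates is at least $cG$. □

**Lemma 6** *If $\Lambda$ is a sufficiently large absolute constant, there is a geodesic $\gamma:[-1,1]\to D$ with $\gamma(0)=p_0$ and $\gamma(1)=p^\star$.*

*Proof* The domain is bounded and $f$ tends to infinity at its boundary, so $p^\star$ exists. By (5), it has the form $(x^\star,0,t^\star,0)$.

At the point $(\ell/2,0,2.4\varepsilon\ell,0)$ we have $q_4\ge0.08\varepsilon\ell$. Hence $f\le-2.4\Lambda\varepsilon\ell+C\ell$ there, with $C$ independent of $\Lambda$. On the part of $D$ where $x\le\ell/4$, we have $f\ge-2.25\Lambda\varepsilon\ell$. For large $\Lambda$ it follows that
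$$\ell/4<x^\star<\ell,\qquad0<t^\star<3\varepsilon\ell.$$

Take $x=\tau x^\star$ and $Y=0$. Let $t$ solve (7) with $t(0)=0$ and $t(1)=t^\star$. The integral in (7) is at most $A/(2x^\star)\le2A/\ell$ in absolute value. Therefore $t^\star\ge1/(P+2A/\ell)$, which gives $P\ge31A/\ell$. So the solution exists on $[-1,1]$, and there
$$0<\dot t\le\frac{\ell}{29A}<\frac{\ell}{300}.$$

While $|x|\le6$, we have $|\tau|\le24/\ell$, and hence $t<1$ and $h_v(t)=0$. Thus $\chi h_v$ vanishes along the whole curve, and $Z=0$ completes it to a geodesic. This geodesic lies in $D$ for $0\le\tau\le1$ by Lemma 4. For $-1\le\tau\le0$ it lies in $D$ because $|x|<\ell$ and $-\ell<t\le0<T$. □

We now place all the copies in one manifold. Choose unit vectors $u_v\in\mathbb R^N$, one for each $v\in\{-1,1\}^K$, with
$$|\langle u_v,u_{v'}\rangle|\le1/802\qquad(v\ne v').$$
Random sign vectors and Hoeffding's inequality show that this is possible with $N\le CK$.

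Let $M=\mathbb R^N\times\mathbb R^2$ have coordinates $(y,t,z)$. Put $x_v=\langle u_v,y\rangle$ and $y_v^\perp=y-x_vu_v$. The diffeomorphism
$$(y,t,z)\longmapsto\big(x_v,\ y_v^\perp/w(x_v),\ t,\ Z_v(t,z)\big)$$
carries $\nabla^v$, $D$ and $f$ over to $M$. Write $D_v$ and $f_v$ for the resulting domain and function. The point $p_0$ is the origin of $M$ for every $v$.

**Lemma 7** *There are a complete symmetric connection $\bar\nabla$ on $M$ and a compactly supported smooth function $f_0$ such that, on each $D_v$,*
$$\bar\nabla=\nabla^v,\qquad f_0=-\Lambda t+B_0(x_v).$$

*Proof* Let $\nabla^0$ have the geodesic equations
$$\ddot y=0,\qquad\ddot t=-\dot t^2,\qquad\ddot z=-4\dot t\dot z.$$
Along its geodesics, direct differentiation gives $\ddot Z_v=(2Z_v-h_v)\dot t^2$. Hence $\nabla^v=\nabla^0$ wherever $|x_v|\le5$.

Choose smooth functions $\rho_v(y)\in[0,1]$ that equal $1$ for $|y_v^\perp|\le1$ and $0$ for $|y_v^\perp|\ge2$. If $|y_v^\perp|\le2$ and $|y_{v'}^\perp|\le2$ with $v\neq v'$, then $x_vu_v$ is within distance $4$ of the line $\mathbb Ru_{v'}$. This forces $|x_v|<5$. Consequently
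$$\nabla^0+\sum_v\rho_v(\nabla^v-\nabla^0)\qquad\text{and}\qquad-\Lambda t+\sum_v\rho_vB_0(x_v)$$
have the required restrictions to each $D_v$. Multiply the Christoffel symbols of this connection, and this function, by a compactly supported smooth cutoff with values in $[0,1]$ that equals $1$ on all $D_v$. This defines $\bar\nabla$ and $f_0$.

Outside a large ball the geodesics are straight lines. So it remains to bound the velocity of a geodesic that stays in a compact set on a bounded time interval. The acceleration $\ddot y$ is a nonnegative combination of the vectors $k(x_v)\dot x_v^2y_v^\perp$. Hence $\langle y,\ddot y\rangle\ge0$, and for some finite $L$,
$$|\ddot y|\le L|\dot y|^2\le\tfrac L2\big(|y|^2\big)\ddot{}\,.$$
Integrating twice shows that $\int|\dot y|\,d\tau$ is finite. Gronwall's inequality then bounds $|\dot y|$. Next, $|\ddot t|\le\dot t^2$, and $t$ is monotone and bounded, so $\dot t$ is bounded. Finally, the equation for $z$ is affine in $\dot z$ with bounded coefficients. □

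Now we can prove Theorem 1.

*Proof of Theorem 1* Let $\nu_1$ be larger than a suitable absolute constant. Define the final connection by
$$\nabla_XX'=\bar\nabla_XX'-\frac{df_0(X)X'+df_0(X')X}{2\nu_1}.\tag{8}$$
Its geodesics are those of $\bar\nabla$, with the new affine parameter $\int e^{-f_0/\nu_1}d\tau$. Since $f_0$ is bounded, $\nabla$ is complete. Existence and uniqueness of geodesics in $D_v$ follow from Lemma 4.

*Barrier property.* Write $f=f_v$ and $H=\nabla^2f$. By (8) and Lemma 5,
$$H=\bar\nabla^2f+\frac{df_0\,df}{\nu_1}\ge\bar\nabla^2f+\frac{df^2-(d(f-f_0))^2}{2\nu_1}\ge\frac12\bar\nabla^2f+\frac{df^2}{2\nu_1}.$$
Thus $H\ge cG$ and $df^2\le2\nu_1H$. Also $|df_0|_H\lesssim\sqrt{\nu_1}$.

The tensor $\bar\nabla H$ consists of $\bar\nabla^3f$ and of terms of the forms $\bar\nabla^2f_0\otimes df/\nu_1$ and $df_0\otimes\bar\nabla^2f/\nu_1$. All of these have bounded $H$-norm. By (8), the difference $\nabla H-\bar\nabla H$ has $H$-norm at most $2|df_0|_H/\nu_1$. Hence $|\nabla^3f|_H\lesssim1$.

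By Lemma 1, $C_1f_v$ is a fully self-concordant $2C_1\nu_1$-barrier, where $C_1$ does not depend on $\nu_1$. We take $\nu_1=\nu/(2C_1)$, and the functions $C_1f_v$ are the barriers of the theorem. Moreover, on each $D_v$,
$$\nabla^2f_0=\Lambda a\,dt^2+B_0''\,dx^2+df_0^2/\nu_1\ge0.$$

*Depth.* On $D_v$ we have $|f_0|\le C\ell$. So the two halves of the geodesic in Lemma 6 have new parameter lengths between $e^{-C\ell/\nu_1}$ and $e^{C\ell/\nu_1}$. The depth of $p_0$ is therefore at least $\frac12e^{-2C\ell/\nu_1}$.

Recall that $\ell\asymp K$, and take $K=\lfloor c\nu\ln(1/\delta)\rfloor$ with $c$ small. Then the depth is at least $\frac12\sqrt\delta\ge\delta$. This proves (1) and the bound on the dimension.

*Number of germs.* Fix a point $(y,t,z)$. Call $v$ *exposed* if $|x_v|\ge1/20$ and $|y_v^\perp|\le1$. For such an index, $|x_v|\ge|y|/\sqrt{401}$. If $s$ indices are exposed, adding their vectors $u_v$ with suitable signs gives
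$$\frac{s}{\sqrt{401}}\le\sqrt{s+\frac{s^2}{802}}.$$
Hence $s\le802$.

Consider the other indices. If $|Z_v|>1$, the germ of $f_v$ is $+\infty$. If $|Z_v|\le1$ and $t\ge t_K$, there are at most two indices by Lemma 3. If $|Z_v|\le1$ and $t<t_K$, then near the given point
$$f_v=-\Lambda t-\ln(1-|y|^2)-\ln(1-Z_v^2)+\psi(1+t/\ell),\tag{9}$$
with the value $+\infty$ wherever the right side is undefined. Indeed, if $|y_v^\perp|>1$, both sides are infinite. If $|x_v|<1/20$, then $B-\ln q_1=-\ln(1-|y|^2)$, and the terms of (5) with $q_4,q_5,q_6$ vanish. By Lemma 3, (9) gives at most two germs. Altogether there are at most $805$ germs.

*Correct outputs.* At the point of $D_v$ with $y=0$, $t=2t_K$ and $Z_v=0$, both $f_v$ and $f_0$ equal $-2\Lambda t_K$. Both vanish at $p_0$ and are at least $-\Lambda t$. So a point of $D_v$ that halves either gap has $t\ge t_K$. By Lemma 3, it is correct for at most two indices. Lemma 2 now gives (2) and (3). □

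Together with Property 2, this determines the complexity.

**Corollary 1** *Let $\nu\ge\nu_0$ and $\delta\le1/4$. Over all dimensions and all complete symmetric affine connections, the worst-case number of queries needed to reach $\lambda_f\le1/4$ for a $\nu$-barrier, from a point of depth at least $\delta$, is $\Theta(\nu\ln(1/\delta))$. The damped Newton algorithm attains this bound.*

**Remark 1** With the same parameters, $O(\sqrt\nu\ln(\nu/\delta))$ steps suffice in Euclidean space [1]. The connection of Theorem 1 is not Riemannian. By (4) and (8), the trace of its curvature on $D_v$ is $a'(x)\,dx\wedge dt$ up to sign, so it has no parallel volume form.

## 6 A regularized Newton algorithm on Riemannian manifolds

In this section, $\nabla$ is the Levi-Civita connection of a complete metric $g$, with norm $|\cdot|$ and distance $d$.

**Assumption 2** Any two points of $D$ are joined by a minimizing geodesic lying in $D$.

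**Algorithm 1** (Regularized Newton algorithm)

Step 0: Take a point $p_0\in D$.

Step $k+1$: If $\lambda_f(p_k)\le1/4$, stop. Otherwise find $\alpha_k>0$ such that the solution $X_k\in T_{p_k}M$ of
$$(\nabla^2f+\alpha_kg)(X_k,\cdot)=-df\tag{10}$$
satisfies $\|X_k\|_{p_k}=1/4$. Put $p_{k+1}=\exp_{p_k}X_k$.

The Hessian norm of the solution of (10) decreases continuously from $\lambda_f(p_k)$ to zero as $\alpha_k$ increases. So the step is well defined, and it is feasible by Property 1. It uses one gradient, one Hessian and one exponential map.

**Theorem 2** *Let $f$ be self-concordant and let Assumptions 1 and 2 hold. Put $\Delta=f(p_0)-f(p^\star)$, and let $R$ be the supremum of $d(p,p^\star)$ over the points with $f(p)\le f(p_0)$. Then Algorithm 1 stops within*
$$2+11\sqrt{\Delta\,\ln\big(1+84R\,|df(p_0)|\big)}\tag{11}$$
*steps.*

*Proof* Write
$$\rho_k=|X_k|,\qquad\sigma_k=\alpha_k\rho_k,\qquad\Delta_k=f(p_k)-f(p_{k+1}).$$
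Put $\eta_1=\frac1{16}-\omega_*(\frac14)$ and $\eta_2=\omega_*(\frac14)-\eta_1$. Numerically, $\eta_1>1/41$ and $\eta_1-\eta_2>1/84$.

By (10), $df(X_k)=-\frac1{16}-\sigma_k\rho_k$. Hence (1) gives
$$\Delta_k\ge\sigma_k\rho_k+\eta_1.\tag{12}$$

Equation (10) also gives $df(X)\ge-\frac14\|X\|_{p_k}-\sigma_k|X|$ for every $X\in T_{p_k}M$. Apply (2) along a minimizing geodesic from $p_k$ to any $p\in D$. Since $\omega(s)-s/4\ge-\omega_*(1/4)$, we get
$$f(p)\ge f(p_k)-\sigma_kd(p_k,p)-\omega_*(1/4).$$
Now insert (12) and the triangle inequality $d(p_k,p)\le\rho_k+d(p_{k+1},p)$. The terms $\sigma_k\rho_k$ cancel, and we obtain an inequality of the type in Ekeland's principle [13]:
$$f(p)\ge f(p_{k+1})-\sigma_k\,d(p_{k+1},p)-\eta_2\qquad\text{for all }p\in D.\tag{13}$$

Suppose that the algorithm has not stopped at $p_0,\dots,p_n$, where $n\ge2$. For $1\le k\le n$, use (13) with index $k-1$ and $p=p_{k+1}$. This gives $\Delta_k\le\sigma_{k-1}\rho_k+\eta_2$. Comparison with (12) yields
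$$(\sigma_{k-1}-\sigma_k)\rho_k\ge1/84.$$
Since $\sigma_k\rho_k\le\Delta_k$ and $\Delta_k>1/41$, it follows that
$$\ln\frac{\sigma_{k-1}}{\sigma_k}\ge\ln\Big(1+\frac1{84\Delta_k}\Big)\ge\frac1{105\Delta_k}.\tag{14}$$

By (12), $f(p_n)-f(p^\star)\ge\eta_1$. So (13) with $p=p^\star$ gives $\sigma_{n-1}\ge1/(84R)$. Also $\sigma_0\le|df(p_0)|$, because $\sigma_0\rho_0\le-df(X_0)$. Sum (14) over $1\le k\le n-1$ and apply the Cauchy–Schwarz inequality, as in [2]:
$$(n-1)^2\le\sum_k\Delta_k\sum_k\frac1{\Delta_k}\le105\,\Delta\ln\big(84R\,|df(p_0)|\big).$$
This proves (11). □

For a bounded domain, call $d(p,M\setminus D)/\operatorname{diam}D$ the *clearance* of $p$.

**Corollary 2** *Under Assumptions 1 and 2, let $f$ be a $\nu$-barrier on a bounded domain, with $\nu\ge1$. If $p_0$ has clearance at least $\bar\delta\in(0,1/2]$, then Algorithm 1 stops within $O(\sqrt\nu\ln(\nu/\bar\delta))$ steps.*

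*Proof* A minimizing geodesic from $p^\star$ to $p_0$ can be continued in $D$ for a further length $\bar\delta\operatorname{diam}D$. So $p_0$ has depth at least $\bar\delta/2$, and $\Delta\le\nu\ln(2/\bar\delta)$. Concavity of $e^{-f/\nu}$ along the geodesics from $p_0$ gives
$$|df(p_0)|\le\frac{\nu}{\bar\delta\operatorname{diam}D}.$$
Since $R\le\operatorname{diam}D$, the claim follows from (11). □

The next theorem shows that this bound is sharp, even in dimension two.

**Theorem 3** *For every sufficiently large $\nu$ there is a complete, simply connected surface with curvature in $[-1,0]$ that has the following property. For each $\bar\delta\le1/\nu$, it carries a point $p_0$ and a finite family of fully self-concordant $\nu$-barriers on bounded convex domains, such that $p_0$ has clearance at least $\bar\delta$ in each domain. Every randomized algorithm that halves the gap for this family makes at least $c\sqrt\nu\ln(1/\bar\delta)$ queries.*

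*Proof* Let $\mu$ be large. Choose a smooth, positive, convex function $W$ on $\mathbb R$ that is constant near $-\infty$ and equals $\mu^{-3/2}r^\mu$ for $r\ge1/2$. The metric
$$g=dr^2+W(r)^2dz^2$$
on $\mathbb R^2$ is complete. Its curvature $-W''/W$ is nonpositive and bounded. A constant rescaling brings the curvature into $[-1,0]$ without changing the connection or any clearance, so we work with $g$ itself.

For $r>1/2$, put $t=\mu\ln r$. Use (3) with $b=1-1/\mu$, and write
$$Z=Z_v,\qquad\xi=e^{bt}dz,\qquad\phi(t)=e^{bt}c_v'(t).$$
The geodesic equations are $\ddot r=WW'\dot z^2$ and $\ddot z=-2\dot t\dot z$. They give
$$g=\frac{r^2}{\mu^2}\Big(dt^2+\frac{\xi^2}{\mu}\Big),\qquad dZ=\xi+(bZ-\phi)\,dt,\qquad\mu\nabla^2t=\xi^2-dt^2,\tag{15}$$
$$\nabla^2Z=-\frac2\mu\,dt\,dZ+\big[(2-b)(bZ-\phi)-\phi'\big]dt^2+(bZ-\phi)\nabla^2t.\tag{16}$$
Let $\gamma=dt^2+dZ^2$ and $\epsilon=\theta+1/\mu$. For $|Z|\le1$, with errors measured in $\gamma$, we have
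$$\xi=dZ-Z\,dt+O(\epsilon),\qquad\nabla^2t=O(\epsilon),\qquad\nabla^2Z=Z\,dt^2+O(\epsilon).$$

Define
$$q=1-Z^2-e^{-t-1}-e^{t-4t_K},\qquad D_v=\{q>0\},\qquad f_v=-\mu t-2\ln q.$$
On $D_v$,
$$-\nabla^2q=2\,dZ^2+(1-q+Z^2)\,dt^2+O(\epsilon),$$
$$\nabla^2(-\mu t)\ge dt^2-2\,dZ^2-2Z^2dt^2-C\epsilon\gamma.$$
Since $q\le1$, we can fix $\theta$ small and take $\mu$ large so that
$$\nabla^2f_v\ge\frac{2\,dq^2}{q^2}+\frac{2\,dZ^2+(2-q)\,dt^2-C\epsilon\gamma}{q}\ge\frac12G,\qquad G=\frac{dq^2}{q^2}+\frac\gamma q.$$

In the coframe $(dt,dZ)$, the coefficients of $\mu\nabla^2t$ and $\nabla^2Z$ are bounded together with their first derivatives, by (15) and (16). Hence the second and third differentials of $\mu t$ and of $q$ are bounded in $\gamma$, and $\gamma\le qG$. Also $|df_v|_G\lesssim\mu$. By Lemma 1, a constant multiple of $f_v$ is fully self-concordant with barrier parameter at most $C\mu^2$. We take $\mu=\sqrt{\nu/C}$, with $C\ge1$.

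The domain $D_v$ is bounded and connected. Consider the pairs of its points whose connecting geodesic lies in $D_v$. This set is open in $D_v\times D_v$. It is also closed, because $f_v$ is convex with compact sublevel sets. Hence $D_v$ is convex.

Let $p_0$ be the point with $t=z=0$. By (15), on $D_v$ we have
$$c\,r^2\mu^{-3}\gamma\le g\le C\,r^2\mu^{-2}\gamma.$$
So $p_0$ is at distance at least $c\mu^{-3/2}$ from the boundary. Joining points through the curve $Z=0$ shows that $\operatorname{diam}D_v\le Ce^{4t_K/\mu}$. Take
$$K=\Big\lfloor\frac{\mu\ln(1/\bar\delta)}{32J}\Big\rfloor.$$
Since $\mu^2\le\nu\le1/\bar\delta$, the clearance is at least $c\bar\delta^{3/4}\bar\delta^{1/8}$. This exceeds $\bar\delta$ for large $\nu$.

By Lemma 3, there are at most three germs at each point, counting the germ $+\infty$. Furthermore,
$$f_v\ge-\mu t,\qquad f_v(p_0)\le2\ln2,\qquad\min f_v\le-3\mu t_K+2\ln2,$$
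where the last bound comes from the point with $t=3t_K$ and $Z=0$. So a point that halves the gap has $t\ge t_K$, and it is correct for at most two indices. Lemma 2 completes the proof. □

**Remark 2** Corollary 2 is stated in terms of clearance, which is a stronger requirement than depth. We do not know whether depth alone gives a square-root bound on all Riemannian manifolds.

## 7 An illustrative example

Consider $f(x)=-\sum_{i=1}^n\ln x_i$ on the positive part of the unit sphere $S^{n-1}$. It is shown in [3, Example 2] that $f$ is self-concordant. For a unit tangent vector $h$,
$$\nabla^2f(h,h)=n+\sum_i\frac{h_i^2}{x_i^2}.$$
So $f$ is an $n$-barrier by the Cauchy–Schwarz inequality. The domain satisfies Assumption 2 and has diameter $\pi/2$.

If the smallest coordinate of the initial point is $s$, its clearance is at least $2s/\pi$. Algorithm 1 therefore stops within $O(\sqrt n\ln(n/s))$ steps. Suppose that $s\le1/n$ and that half of the coordinates equal $s$. Then the initial gap is of order $n\ln(1/s)$, and this is also the order of the bound given by the analysis in [3].

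## 8 Conclusions

For a general symmetric affine connection and unrestricted dimension, the worst-case cost of approximately minimizing a $\nu$-barrier from depth $\delta\le1/4$ is $\Theta(\nu\ln(1/\delta))$ for large $\nu$. The damped Newton algorithm of Jiang, Moore and Ji is thus optimal in the setting for which it was proposed, even if the stronger definition of self-concordance is imposed.

On Riemannian domains whose points are joined by minimizing geodesics, the corresponding cost from clearance $\bar\delta\le1/\nu$ is $\Theta(\sqrt\nu\ln(1/\bar\delta))$ for large $\nu$. The upper bound is attained by a regularized Newton step and needs self-concordance only along geodesics. The lower bound already holds on a Hadamard surface.

Two questions remain. One is whether Theorem 1 holds in a fixed dimension. The other is the question in Remark 2.
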